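\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand\R{\mathbb R}
\newcommand\F{\mathbb F}
\newcommand\E{\mathbb E}
\newcommand\Sn{\mathbb S^{n-1}}
\newcommand\eps{\varepsilon}
\newcommand\cA{\mathcal A}
\newcommand\cE{\mathcal E}
\newcommand\sca[1]{\langle #1\rangle}
\newcommand\spec[1]{\|#1\|_{\mathrm{spec}}}
\DeclareMathOperator\conc{conc}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\polylog{polylog}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Generating Fake Moments for Tensors of Even Order: a Degree Lower Bound with the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
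\noindent
The $v$-algorithm of Taveira Blomenhofer recovers a component of $T=\sum_{i=1}^m\lambda_i\sca{a_i,X}^d$ by finding a sum of squares weight function that brings the second moment matrix close to $a_ia_i^T$. Its author asks whether it can be strengthened by first generating fake moments of a higher degree $D$. We determine, up to logarithmic factors, how large $D$ has to be in the worst case before such a rank-one matrix can appear. We take positive weights and unit vectors $a_i\in\R^n$, and generation means positive semidefinite extension of the given moments.

For each fixed even $d\geq4$ and $\eps\in(0,1)$ we construct tensors with a unique positive decomposition into $m\leq n^{d/2}$ equally weighted components, separated by a constant angle. Their moments have an extension of degree $D\geq n/\polylog n\geq m^{2/d}/\polylog m$ under which every reweighted second moment matrix has trace one and spectral norm at most $\eps$. This extension is the analytic centre of the feasible set. The exponent $2/d$ is optimal: in any dimension, every extension of degree at least $C_\eps\,d\,m^{2/d}$ has a reweighted second moment matrix of spectral norm at least $1-\eps$.
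\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{What is moment generation?}
Let $\mu=\sum_{i=1}^m\lambda_i\delta_{a_i}$ be a probability measure on the unit sphere $\Sn$. We are given its moment tensors
\[
T_j=\sum_{i=1}^m\lambda_i\sca{a_i,X}^j,\qquad j=0,\ldots,d,
\]
and want to find the components $a_i$. The $v$-algorithm of \cite{Tav18} optimises over sums of squares (SOS) $W$ of degree at most $d-2$ with $\E_\mu[W]=1$, and then forms the matrix
\[
M=\E_\mu[W\,XX^T]=\sum_{i=1}^m\lambda_iW(a_i)\,a_ia_i^T .
\]
Its guarantees all come from showing that $M$ is close to some $a_ia_i^T$. For this, \cite{Tav18} lets $d$ grow with $m$: linearly for exact recovery, and logarithmically for approximate recovery of separated components.

If $d$ is fixed, one can try to replace the missing data by computation. A semidefinite programme finds a pseudo-expectation of degree $D>d$ which agrees with $\E_\mu$ up to degree $d$, and its values serve as \emph{fake moments} in place of the unknown genuine ones. Whether such a generation step can be combined with the $v$-algorithm, and for which tensors, is the main question left open in \cite[\S1 and \S6]{Tav18}.

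\paragraph{The critical number of components}
For even $d$, the moment matrix formed from the input has order $n^{d/2}$ rows. Up to a small multiple of $n^{d/2}$ \emph{generic} components can be recovered by linear algebra \cite{DCC07,JLV23}. One might therefore hope that a moderate $D$ suffices for all well-separated, uniquely decomposable tensors with about that many components. We show that $D$ may have to be almost linear in $n$. This is nearly the degree at which SOS programmes approximate every polynomial optimisation problem of fixed degree on the sphere \cite{FF21}.

\paragraph{History of fake moments}
Pseudo-expectations were brought into tensor decomposition by Barak, Kelner and Steurer \cite{BKS15}. Ge and Ma \cite{GM15} and Ma, Shi and Steurer \cite{MSS16} used them to decompose random overcomplete $3$-tensors. Extending a given moment matrix is also the basis of the algebraic methods in \cite{BCMT10,SLK25} and of the semidefinite methods in \cite{Nie14,HNW24,GaM25}.

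\section{Overview}

\subsection{Outline of this Paper}
Section \ref{sec:prelim} defines extensions and their concentration, and states the two published theorems we need. Section \ref{sec:lower} contains the construction. We first build a sparse system of parity equations, then a measure whose moments express this system, and finally the fake moments. Section \ref{sec:upper} shows that the exponent is optimal.

\subsection{Results and Related Work}
Fix an even $d\geq4$. Our main result, Theorem \ref{thm:lower}, gives measures with $m\leq n^{d/2}$ separated components that are determined by their first $d$ moments, together with fake moments of degree $n/\polylog n$ for which no weight function brings $M$ near $aa^T$, for any unit vector $a$. Since it covers all weight functions, it applies to every choice of $v$, to every discriminatory polynomial in the sense of \cite{Tav18}, and to any further constraints on $W$. Theorem \ref{thm:upper} shows that this failure is impossible once $D$ exceeds a constant multiple of $m^{2/d}$, whatever the dimension.

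The closest earlier results are the SOS lower bounds of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} for parity equations. We use their form of pseudo-expectation, together with an expansion argument in the style of \cite{BW01}. Uniquely solvable parity systems that resist local reasoning go back to Gurevich and Shelah \cite{GS96}. For tensors, SOS lower bounds are known for completion \cite{BM16} and for tensor PCA \cite{PR20}, where the input is partial or noisy. Wein \cite{Wei23} proves hardness of decomposition for low-degree polynomials, for random $3$-tensors with many more than $n^{3/2}$ components. We know of no earlier polynomial degree lower bound for extending the exact moments of a uniquely determined measure with at most $n^{d/2}$ atoms.

The difficulty is that \emph{all} moments up to degree $d$ are prescribed, and they come from few atoms. If $N$ coordinates are random characters of a group of order $m$, then about $N^d/m$ products of $d$ of them are constant by accident, and the programme learns each of these identities for free. For $m\approx N^{d/2}$ they far outnumber the $O(N)$ equations of a sparse parity system. We remove them by taking the characters from a binary Goppa code \cite{Gop70}, much as BCH codes give small $d$-wise independent sample spaces \cite{ABI86}. Auxiliary coordinates then let exactly one chosen sparse system through. To make that system uniquely solvable we adapt a sampling argument of Katz and Trevisan \cite{KT00}.

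In terms of $n$, weight functions for arbitrary pseudo-expectations were studied in \cite{BKS17} and by Jeronimo, Wu and Xu \cite{JWX26}. There, degree about $\sqrt n$ makes $\spec M$ close to the Frobenius norm of $M$. This is compatible with our result, because closeness to $aa^T$ for a unit vector $a$ requires $\spec M$ to be close to the \emph{trace}. Our upper bound in terms of $m$ combines Gaussian reweighting, as in \cite{BKS15,BKS17}, with Macaulay's theorem.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
The degrees $d$ and $D$ are even, and $k=d/2$. We write $X=(X_1,\ldots,X_n)$ for a vector of unknowns and $\Lambda$ for a single unknown. Subsets of a finite set are identified with vectors over $\F_2$, so that $S+S'$ is the symmetric difference. For a family $E$ of sets, $\partial E=\sum_{e\in E}e$. Logarithms are natural unless a base is shown.
\end{notation}

\begin{defi}
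A \emph{pseudo-expectation of degree $D$} is a linear map $L:\R[X]_{\leq D}\to\R$ with $L(1)=1$, $L(p^2)\geq0$ and $L((\|X\|^2-1)p)=0$ whenever these values are defined. It is an \emph{extension} of the moments $T_0,\ldots,T_d$ of $\mu$ if $D\geq d$ and $L=\E_\mu$ on $\R[X]_{\leq d}$.

A \emph{weight function} for $L$ is an SOS polynomial $W$ with $\deg W\leq D-2$ and $L(W)=1$. The \emph{concentration} of $L$ is
\[
\conc(L)=\sup_W\ \spec{L(W\,XX^T)},
\]
where $W$ ranges over all weight functions.
\end{defi}

The matrix $M=L(W\,XX^T)$ is positive semidefinite with trace one. Thus $\conc(L)$ is close to $1$ exactly when some such $M$ is close to $aa^T$ for a unit vector $a$.

The \emph{moment matrix} of $L$ is the bilinear form $(p,p')\mapsto L(pp')$ on $\R[X]_{\leq D/2}$. By Cauchy--Schwarz, its \emph{kernel} consists of the $p$ with $L(p^2)=0$. The \emph{analytic centre} of the set of extensions of degree $D$ is the extension whose moment matrix has the largest determinant, after the kernel common to all extensions has been factored out.

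\begin{lem}\label{lem:kernel}
If $p$ is in the kernel and $\deg p+\deg p'\leq D/2$, then $pp'$ is in the kernel.
\end{lem}
\begin{proof}
If $\deg p<D/2$, then $\sum_iL((X_ip)^2)=L(p^2)=0$, so every $X_ip$ is in the kernel. Now use induction and linearity.
\end{proof}

\begin{thm}[Matrix Bernstein inequality, {\cite[Theorem 1.4]{Tro12}}]\label{thm:bernstein}
Let $R_b$ be finitely many independent symmetric $N\times N$ random matrices with mean zero, $\spec{R_b}\leq\beta$ and $\spec{\sum_b\E R_b^2}\leq\sigma^2$. Then $\spec{\sum_bR_b}\geq\tau$ has probability at most $2N\exp(-\tau^2/(2\sigma^2+2\beta\tau/3))$.
\end{thm}

\begin{thm}[Macaulay, see {\cite[\S4.2]{BH98}}]\label{thm:macaulay}
Let $I\subseteq\R[X]$ be a homogeneous ideal and let $k\geq1$, $s\geq0$ be integers. If $\dim(\R[X]/I)_k\leq\binom{s+k}{k}$, then $\dim(\R[X]/I)_j\leq\binom{s+j}{j}$ for all $j\geq k$.
\end{thm}

\section{Tensors on which Moment Generation Fails}\label{sec:lower}

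\begin{thm}\label{thm:lower}
Let $d\geq4$ be even and $\eps\in(0,1)$. There is a constant $\kappa=\kappa(\eps)$ such that, for infinitely many $n$, there is a measure $\mu=\frac1m\sum_{i=1}^m\delta_{a_i}$ on $\Sn$ with $n<m\leq n^{d/2}$ and the following properties.
\begin{enumerate}[(a)]
\item $|\sca{a_i,a_j}|\leq1-\eps/(3d)$ for $i\neq j$.
\item $\mu$ is the only measure on $\Sn$ with moments $T_0,\ldots,T_d$. The tensor $T_d$ alone determines it up to moving mass from $a_i$ to $-a_i$.
\item For some even
\[
D\ \geq\ \frac{n}{(\log n)^\kappa}\ \geq\ \frac{m^{2/d}}{(\log m)^\kappa},
\]
the moments $T_0,\ldots,T_d$ have an extension $L$ of degree $D$ with $\conc(L)\leq\eps$. It is the analytic centre of the set of all extensions of degree $D$.
\end{enumerate}
\end{thm}

We begin by fixing the parameters. Choose an integer $C=C(\eps)$ so large that $K=(1000C)^{12}$ and $\rho_0=C^{-300}$ satisfy
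\begin{equation}\label{eq:constants}
16K^6\rho_0^{1/4}\leq(\eps/4)^5,\qquad (2/3)^C\leq\rho_0/1000 .
\end{equation}
This is possible because $K^6\rho_0^{1/4}$ is a constant multiple of $C^{-3}$.

Let $q$ be a power of two that is sufficiently large in terms of $d$ and $C$. Asymptotic notation refers to $q\to\infty$. Pick distinct $\theta_2,\ldots,\theta_k\in\F_q$ with $\theta_2=0$, and put
\[
V=\F_q\setminus\{\theta_2,\ldots,\theta_k\},\qquad N=|V|,\qquad \Delta=\lceil\log^2q\rceil .
\]
Finally, let $r$ be the largest even integer not exceeding $\rho_0N/72$, and put
\[
u=6r,\qquad \rho=12u/N .
\]
Then $\rho\leq\rho_0$ and $\rho\to\rho_0$.

\subsection{A Sparse System of Parity Equations}

A \emph{triple} is a three-element set $e\subseteq V$ with $\sum_{x\in e}x=0$. Its \emph{colour} is $b(e)=\sum_{x\in e}1/x\in\F_q$. Two points lie in at most one triple, and every point lies in $q/2-O(k)$ triples.

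Distinct triples of the same colour $b$ are disjoint. Indeed, such a triple is the set of roots of $\Lambda^3+b\pi\Lambda+\pi$, where $\pi$ is the product of its elements. Any root $x\neq0$ determines $\pi$ through $x^3=\pi(bx+1)$.

To keep the number of components small, we will be able to use only a few colours. The first lemma says that a few colours already give an expanding family.

\begin{lem}\label{lem:ambient}
There is a set $B$ of at most $2\Delta$ colours such that the family $\cA$ of all triples with colour in $B$ has the following properties.
\begin{enumerate}[(i)]
\item Every point lies in at least $\Delta/3$ and at most $\Delta$ triples of $\cA$.
\item For every set $V'$ of at most $3\rho N$ points, at most $5\rho^2N\Delta$ triples of $\cA$ have two or more points in $V'$.
\end{enumerate}
\end{lem}
\begin{proof}
Put each colour into $B$ independently with probability $\Delta/q$. The triples through a point have distinct colours, so the number of them in $\cA$ is binomial with mean $(\frac12-o(1))\Delta$. By Chernoff's bound, (i) and $|B|\leq2\Delta$ hold with probability $1-o(1)$.

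Let $A_b$ be the adjacency matrix of the graph joining two points if they lie in a triple of colour $b$. This graph consists of disjoint triangles, so $\spec{A_b}\leq2$. Let $A=\sum_{b\in B}A_b$. Theorem \ref{thm:bernstein} with $\beta=2$ and $\sigma^2=4\Delta$ gives $\spec{A-\E A}\leq\Delta^{0.9}$ with probability $1-o(1)$. The entries of $\E A$ are at most $\Delta/N$. Hence the number of triples in (ii) is at most
\[
\tfrac12\,\mathbf 1_{V'}^TA\,\mathbf 1_{V'}\leq\tfrac12\big(9\rho^2N\Delta+3\rho N\Delta^{0.9}\big)\leq5\rho^2N\Delta .\qedhere
\]
\end{proof}

Fix such a set $B$. We select a subfamily of $\cA$ in $C$ rounds. In each round, every point $x$ \emph{picks} one of the triples of $\cA$ through $x$, uniformly and independently. Let $\cE$ be the set of all picked triples.

\begin{pro}\label{pro:system}
For some outcome of the picks, the following hold.
\begin{enumerate}[(i)]
\item There is a set $J\subseteq V$ with $|J|\leq r/2$, containing all $x\in V$ with $1/x\in B$, such that $\cE$ and the singletons $\{x\}$, $x\in J$, span $\F_2^V$.
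\item Every $E\subseteq\cE$ with $|E|\leq12u$ and $|\partial E|\leq u$ satisfies $|E|\leq6u$.
\item There are at most $2^r(K\rho^{-3/8})^u$ sets $E$ as in (ii).
\end{enumerate}
\end{pro}
\begin{proof}
\emph{The rank.} Let $F\subseteq\F_2^V$ be a subspace. Call a point \emph{saturated} if at least half of the triples of $\cA$ through it belong to $F$. We claim that
\begin{equation}\label{eq:codim}
\operatorname{codim}F\leq\#\{\text{unsaturated points}\}+\eta N,\qquad \eta=\Delta^{-1/3}+e^{-\Delta^{1/3}/6}=o(1).
\end{equation}
To see this, sample each point independently with probability $\Delta^{-1/3}$. A saturated point $x$ lies in at least $\Delta/6$ triples belonging to $F$, and these are disjoint apart from $x$. Except with probability at most $e^{-\Delta^{1/3}/6}$, one of them has both of its other points sampled. In that case $\{x\}$ is a sum of sampled singletons modulo $F$. So $\F_2^V/F$ is spanned by the unsaturated points, the sampled points and the exceptions. Taking expectations gives \eqref{eq:codim}.

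Now make the picks one at a time, and let $F$ be the span of the triples picked so far. A point that is unsaturated at the end of a round was unsaturated at its turn. Any point that is unsaturated at its turn increases $\dim F$ with conditional probability at least $1/2$. If $g_i$ is the expected codimension after round $i$, then \eqref{eq:codim} gives $g_{i-1}-g_i\geq\frac12(g_i-\eta N)$, that is,
\[
g_i-\eta N\leq\tfrac23\,(g_{i-1}-\eta N).
\]
By \eqref{eq:constants}, $g_C\leq(\rho_0/1000+o(1))N$. With probability at least $3/4$, the final codimension is at most $4g_C$. Complete $\cE$ to a spanning set by that many singletons, and add the at most $2\Delta$ points with $1/x\in B$. This gives a set $J$ with $|J|\leq\rho_0N/200\leq r/2$.

\emph{The expansion.} A fixed set of $j$ triples of $\cA$ is contained in $\cE$ with probability at most $(9C/\Delta)^j$. Indeed, there are at most $(3C)^j$ ways to assign distinct picks to these triples, and each assignment succeeds with probability at most $(3/\Delta)^j$.

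We count the sets $E\subseteq\cA$ with $|E|=j\leq12u=\rho N$ and $|\partial E|\leq u$ by exploring them. Fix orders on $V$ and on $\cA$. Let $E$ have $c$ connected components, and mark the first point of each as discovered. Repeatedly take the first unexamined triple of $\cA$ containing a discovered point, and ask whether it belongs to $E$. If it does, mark its points as discovered. This process finds all of $E$.

A question is of the \emph{first kind} if the triple contains exactly one discovered point when it is examined, and of the \emph{second kind} otherwise. At most $3\rho N$ points are ever discovered. By Lemma \ref{lem:ambient}, there are at most $3\rho N\Delta$ questions of the first kind and at most $5\rho^2N\Delta$ of the second. Let $f_1$ and $f_2$ be the numbers of positive answers of each kind, so that $f_1+f_2=j$.

The $c$ starting points and the positions of the positive answers in the two lists of questions determine $E$. So the number of sets $E$ with given $j,c,f_2$ is at most
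\begin{equation}\label{eq:count}
\frac{N^c}{c!}\cdot\frac{(3\rho N\Delta)^{f_1}}{f_1!}\cdot\frac{(5\rho^2N\Delta)^{f_2}}{f_2!}\ \leq\ e^{3\rho N}(5\Delta)^j\rho^{f_2-c},
\end{equation}
where we used $(\rho N)^i/i!\leq e^{\rho N}$ three times.

Next we bound $f_2-c$ from below. The triples of $E$ cover at least $c+2f_1$ points, and every point covered exactly once lies in $\partial E$. Counting incidences gives
\[
u\geq2(c+2f_1)-3j=2c+j-4f_2 .
\]
Moreover, every connected component $E'$ satisfies $|E'|+|\partial E'|\geq4$. This is clear if $|E'|=1$ or $|E'|\geq4$. If $|E'|\in\{2,3\}$, each of its triples has a point lying in no other, because two triples share at most one point. Summing over the components gives $4c\leq j+u$. Together,
\[
f_2-c\ \geq\ \frac{j-u}4-\frac c2\ \geq\ \frac{j-3u}{8}.
\]

Multiply \eqref{eq:count} by $(9C/\Delta)^j$ and use $45e^3\leq1000$. The expected number of such sets $E\subseteq\cE$ with given $j,c,f_2$ is at most $K^u\rho^{(j-3u)/8}$. There are at most $N^3$ choices of $j,c,f_2$.

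The expected number of sets violating (ii) is therefore at most $N^3(K\rho^{3/8})^u$. This is $o(1)$, since $K\rho^{3/8}\leq1/2$ by \eqref{eq:constants}. The expected number of sets in (iii) is at most $N^3(K\rho^{-3/8})^u$, so (iii) fails with probability at most $N^32^{-r}=o(1)$. All three statements thus hold together with positive probability.
\end{proof}

Fix $\cE$ and $J$ as in the proposition. We also need a short tag for each point, from which membership in $\cE$ can be read off.

\begin{lem}\label{lem:tags}
There are a field $\mathbb K$ of characteristic two with $|\mathbb K|\leq2(2\Delta+1)^{C+1}$ and a map $\phi:V\to\mathbb K^6$ with the following property. If $e\in\cE$, and $e'$ is a triple with $b(e')=b(e)$ and $\sum_{x\in e'}\phi(x)=\sum_{x\in e}\phi(x)$, then $e'\in\cE$.
\end{lem}
\begin{proof}
Greedily give each point a number in $\{1,\ldots,2\Delta+1\}$, so that the three points of any triple of $\cA$ get different numbers. The \emph{type} of a point consists of this number and the list of the colours of its $C$ picks. There are fewer than $(2\Delta+1)^{C+1}$ types, so we may identify them with nonzero elements of a field $\mathbb K$ as stated. For a point $x$ of type $\tau$, put $\phi(x)=(\tau,\tau^2,\ldots,\tau^6)$.

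Both $e$ and $e'$ lie in $\cA$, so each has three distinct types. The vectors belonging to at most six distinct types are linearly independent, by Vandermonde's determinant. Hence $e$ and $e'$ have the same set of types. Some point of $e$ picked $e$. The point of $e'$ with the same type therefore picked a triple of colour $b(e)$, and the only triple of that colour through it is $e'$.
\end{proof}

\subsection{The Components}

Define additive groups $G_l$ and maps $\gamma_l:V\to G_l$ by
\begin{align*}
G_1&=\F_q, & \gamma_1(x)&=x,\\
G_2&=\F_q\times\F_2\times\mathbb K^6, & \gamma_2(x)&=\big(1/x,\ 1,\ \phi(x)\big),\\
G_l&=\F_q\times\F_2, & \gamma_l(x)&=\big(1/(x+\theta_l),\ 1\big)\qquad(3\leq l\leq k).
\end{align*}
For $P\subseteq V$ write $\gamma_l(P)=\sum_{x\in P}\gamma_l(x)$. For $l\geq2$, the second entry of $\gamma_l(P)$ is the parity of $|P|$.

The next lemma is the classical argument for the minimum distance of binary Goppa codes \cite{Gop70}.

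\begin{lem}\label{lem:goppa}
If $P\subseteq V$ is nonempty and $|P|$ is even, then $\gamma_l(P)=0$ for at most $|P|/2-1$ indices $l$.
\end{lem}
\begin{proof}
The polynomial $f=\prod_{x\in P}(\Lambda+x)$ has simple roots, so $f'\neq0$. In characteristic two, $f'$ contains only even powers of $\Lambda$, so $f'=h^2$ for some $h\in\F_q[\Lambda]$. We have $\deg f'\leq|P|-2$, and the coefficient of $\Lambda^{|P|-2}$ in $f'$ is $\gamma_1(P)$. Thus $\deg h\leq|P|/2-1$, with strict inequality if $\gamma_1(P)=0$. For $l\geq2$, the first entry of $\gamma_l(P)$ is $f'(\theta_l)/f(\theta_l)$. It vanishes only if $\theta_l$ is a root of $h$.
\end{proof}

Let $G=\prod_{l=1}^k(G_l\times\F_2)$, and call its $k$ factors \emph{blocks}. Put
\[
\Sigma_1=J\cup\{0\},\qquad \Sigma_2=\{\gamma_2(e):e\in\cE\},\qquad\Sigma_l=\emptyset\quad(l\geq3).
\]
We use three kinds of coordinates, each with a \emph{label} in $G$:
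\begin{center}
\begin{tabular}{lll}
coordinate & range & label\\ \hline
$Y_x$ & $x\in V$ & $(\gamma_l(x),0)$ in block $l$, for every $l$\\
$Z_{l,g}$ & $1\leq l\leq k$, $g\in G_l$ & $(g,1)$ in block $l$, zero elsewhere\\
$U_{l,g}$ & $l\in\{1,2\}$, $g\in\Sigma_l$ & $(g,0)$ in block $l$, zero elsewhere
\end{tabular}
\end{center}
The coordinates $Z_{l,g}$ and $U_{l,g}$ are called \emph{auxiliary}. Let $n$ be the total number of coordinates, and let $\omega_i\in G$ be the label of the $i$-th one.

We distribute masses $w_i>0$ of sum one over the coordinates. Each of the $k$ families $(Z_{l,g})_g$ gets total mass $w=\eps/(4k+4)$, and so does the family of all $U_{l,g}$. The family of all $Y_x$ gets the remaining $1-\eps/4$. Within a family, the masses are equal.

There is one component for each character $\chi:G\to\{\pm1\}$:
\[
a_\chi=\big(\sqrt{w_i}\,\chi(\omega_i)\big)_{i=1}^n\in\Sn,\qquad m=|G|,\qquad \mu=\frac1m\sum_\chi\delta_{a_\chi}.
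\]
We have $|G_2|=2q|\mathbb K|^6\geq8q$, as well as $|G_2|\leq n\leq(k+3)|G_2|$ and $q|G_2|\leq m\leq2|G_2|(4q)^{k-1}$. For large $q$, this gives
\begin{equation}\label{eq:sizes}
n<m\leq n^k,\qquad q\leq n\leq q(\log q)^{12C+13}.
\end{equation}

We work with the rescaled unknowns $\xi_i=X_i/\sqrt{w_i}$, and we use the names $Y_x$, $Z_{l,g}$, $U_{l,g}$ for them. For a set $S$ of coordinates, write $\xi^S=\prod_{i\in S}\xi_i$ and $P(S)=\{x\in V:Y_x\in S\}$. Call $S$ a \emph{relation} if its labels sum to zero, and a \emph{short relation} if in addition $|S|\leq d$. Then $\xi_i^2=1$ on all components, and
\begin{equation}\label{eq:moments}
\E_\mu[\xi^S]=\begin{cases}1&\text{if $S$ is a relation,}\\0&\text{otherwise.}\end{cases}
\end{equation}

The point of the construction is that the short relations express our parity system and no other equations in $Y$.

\begin{pro}\label{pro:relations}
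The nonempty sets of the form $P(S)$, with $S$ a short relation, are exactly the triples of $\cE$ and the singletons $\{x\}$ with $x\in J$.
\end{pro}
\begin{proof}
Let $P\subseteq V$ be nonempty. The least number of auxiliary coordinates whose labels sum to $(\gamma_l(P),0)$ in block $l$ is
\[
c_l=\begin{cases}0&\text{if }\gamma_l(P)=0,\\ 1&\text{if }\gamma_l(P)\in\Sigma_l\setminus\{0\},\\ 2&\text{otherwise.}\end{cases}
\]
Indeed, a single $Z_{l,g}$ has the wrong last entry, while the pair $Z_{l,g},Z_{l,0}$ produces $(g,0)$. So $P$ comes from a short relation if and only if $|P|+\sum_lc_l\leq2k$.

Suppose $|P|$ is even. Then $\gamma_2(P)\notin\Sigma_2$ by parity, so $c_l=1$ is possible only for $l=1$. By Lemma \ref{lem:goppa},
\[
|P|+\sum_lc_l\ \geq\ |P|+2\big(k-|P|/2+1\big)-1=2k+1 .
\]
Hence no such $P$ occurs.

Suppose $|P|$ is odd. Then $c_2\geq1$, and $c_l=2$ for $l\geq3$. The condition becomes
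\[
|P|+c_1+c_2\leq4,
\]
which excludes $|P|\geq5$. For $|P|=3$, it says that $\gamma_1(P)=0$ and $\gamma_2(P)\in\Sigma_2$. By Lemma \ref{lem:tags}, this is equivalent to $P\in\cE$.

For $P=\{x\}$ we have $c_1\geq1$, so the condition says that $c_1=1$ or $c_2=1$. The first alternative means $x\in J$. The second implies $1/x\in B$, and hence also $x\in J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} (a) and (b)]
Let $\chi\neq\chi'$ and $\psi=\chi\chi'$, so that $\sca{a_\chi,a_{\chi'}}=\sum_iw_i\psi(\omega_i)$. If $\psi$ is nontrivial on the subgroup $G_l\times\{0\}$ of some block, then the family $(Z_{l,g})_g$ contributes zero, and the sum has absolute value at most $1-w$.

Otherwise $\psi$ equals $1$ on the labels of all $Y_x$ and $U_{l,g}$, and equals $-1$ on some whole family $(Z_{l,g})_g$. The sum then lies in $[1-\eps/2,\,1-2w]$. Since $w\geq\eps/(3d)$, this proves (a).

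For (b), let $\nu$ be a measure on $\Sn$ with $d$-th moment $T_d$. The nonnegative forms $(\xi_i^2-\xi_j^2)^2\|X\|^{d-4}$ have integral zero, and $\sum_iw_i\xi_i^2=1$ on the sphere. So every $\xi_i$ equals $\pm1$ almost everywhere.

Negate the points at which $U_{1,0}=-1$, and call the resulting measure $\nu'$. It still has $d$-th moment $T_d$. Since $U_{1,0}=1$ under both $\nu'$ and $\mu$, multiplying monomials by powers of $U_{1,0}$ shows that all their moments up to degree $d$ agree. By \eqref{eq:moments}, every point of the support of $\nu'$ satisfies $\xi^S=1$ for all short relations $S$.

Consider such a point. It satisfies
\[
Z_{l,g}Z_{l,g'}Z_{l,g+g'}Z_{l,0}=1,\qquad U_{l,g}Z_{l,g}Z_{l,0}=1 .
\]
Thus $g\mapsto Z_{l,g}Z_{l,0}$ is a character of $G_l$. Together with the signs $Z_{l,0}$, these characters define a character $\chi$ of $G$ with $\xi_i=\chi(\omega_i)$ for all auxiliary coordinates.

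Let $s_x\in\{\pm1\}$ be the ratio of the values of $Y_x$ at our point and at $a_\chi$. By Proposition \ref{pro:relations}, $\prod_{x\in P}s_x=1$ for every $P\in\cE$ and every singleton $P\subseteq J$. These sets span $\F_2^V$, so all $s_x$ equal $1$. The point is therefore $a_\chi$.

Every element of $G$ is a sum of at most $2k$ labels of coordinates $Z_{l,g}$. So the moments up to degree $d$ contain all Fourier coefficients of the function $\chi\mapsto\nu'(\{a_\chi\})$, and $\nu'=\mu$. If $\nu$ also has first moment $T_1$, then $U_{1,0}=1$ almost everywhere, and $\nu=\nu'$.
\end{proof}

\subsection{The Fake Moments}

Let $D$ be the largest even integer not exceeding $r/\log_2n$. By \eqref{eq:sizes}, we have $2d\leq D\leq r/2$ and $D\geq n/(\log n)^\kappa$ for $\kappa=12C+15$ and large $q$. The second inequality in Theorem \ref{thm:lower} (c) follows from $n<m\leq n^k$.

Call a family $\Gamma$ of sets of at most $D$ coordinates \emph{closed} if
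\[
S\sim S'\quad:\Longleftrightarrow\quad S+S'\in\Gamma
\]
is an equivalence relation on the sets of at most $D/2$ coordinates. Intersections of closed families are closed, and the family of all relations of size at most $D$ is closed. From now on, let $\Gamma$ be the smallest closed family containing the short relations. All its members are relations.

For a monomial in $\xi$ of degree at most $D$, let $S$ be the set of coordinates with odd exponent. Define $L$ on this monomial to be $1$ if $S\in\Gamma$, and $0$ otherwise.

\begin{lem}\label{lem:centre}
$L$ is an extension of $T_0,\ldots,T_d$, and it is the analytic centre of the set of extensions of degree $D$.
\end{lem}
\begin{proof}
In the basis of monomials in $\xi$, the moment matrix of $L$ is block diagonal, with one all-ones block for each class of $\sim$. So it is positive semidefinite. The sphere constraint holds because $L(\xi_i^2p)=L(p)$. By \eqref{eq:moments}, $L$ agrees with $\E_\mu$ up to degree $d$.

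Let $L'$ be any extension of degree $D$. Its kernel contains every $\xi_i^2-1$, since $d\geq4$. Split a monomial $p$ of degree at most $D-2$ into two factors of degrees at most $D/2-2$ and $D/2$. Lemma \ref{lem:kernel} then gives $L'(\xi_i^2p)=L'(p)$.

Consequently, the $\xi^S$ with $|S|\leq D/2$ are unit vectors for the moment matrix of $L'$, with inner products $L'(\xi^{S+S'})$. Two unit vectors have inner product one exactly when they agree modulo the kernel. So the family $\{S:L'(\xi^S)=1\}$ is closed, and it contains $\Gamma$.

It follows that the kernel of $L$ is contained in that of every $L'$. Modulo this kernel, the classes of $\sim$ form a basis in which the moment matrix of $L'$ has unit diagonal. By Hadamard's inequality its determinant is at most one, with equality only for the identity matrix, that is, for $L'=L$.
\end{proof}

To bound the concentration, we need to know that $\Gamma$ is small. Call $P\subseteq V$ \emph{derivable} if $P+\partial E\subseteq J$ for some $E\subseteq\cE$ with $|E|\leq6u$.

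\begin{lem}\label{lem:derivable}
\begin{enumerate}[(i)]
\item If $P,P'$ are derivable and $|P+P'|\leq5r+D$, then $P+P'$ is derivable.
\item $P(S)$ is derivable for every $S\in\Gamma$.
\item At most $4^r(K\rho^{-3/8})^{6r}$ derivable sets have size at most $5r$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $E,E'$ be witnesses for $P,P'$. Then $|E+E'|\leq12u$ and $|\partial(E+E')|\leq5r+D+|J|\leq u$. By Proposition \ref{pro:system} (ii), $|E+E'|\leq6u$, so $E+E'$ is a witness for $P+P'$.

(ii) By (i), the sets $S$ of size at most $D$ for which $P(S)$ is derivable form a closed family. It contains the short relations by Proposition \ref{pro:relations}.

(iii) Such a set is determined by a subset of $J$ and a witness $E$, which has $|\partial E|\leq5r+|J|\leq u$. Apply Proposition \ref{pro:system} (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} (c)]
It remains to show that $\conc(L)\leq\eps$. Let $\mathcal H$ be the quotient of $\R[X]_{\leq D/2}$ by the kernel of $L$. The classes of $\sim$ form an orthonormal basis of $\mathcal H$, and $\dim\mathcal H\leq n^D\leq2^r$.

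For $x\in V$, join two classes by an \emph{$x$-edge} if they have representatives $S,S'$ with $S+S'=\{Y_x\}$. Each class has at most one neighbour along an $x$-edge, since adding $\{Y_x\}$ to two sets does not change their sum.

Let $v\in\R^V$ with $\|v\|\leq1$. Let $H$ be the symmetric operator on $\mathcal H$ obtained by giving every $x$-edge the weight $v_x$ and summing over $x$. On polynomials of degree at most $D/2-1$, it acts as multiplication by $\sca{v,Y}=\sum_xv_xY_x$. Hence every weight function $W$ satisfies
\begin{equation}\label{eq:operator}
L\big(W\sca{v,Y}^2\big)\leq\spec H^2 .
\end{equation}

We bound $\spec H$ by counting closed walks of the even length $t=5r$. Consider a closed walk along an $x_1$-edge, \ldots, an $x_t$-edge, and let $S_0$ represent its starting class. We claim that for every representative $S$ of the class reached after $i$ steps, the set
\[
P(S)+P(S_0)+\{x_1\}+\cdots+\{x_i\}
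\]
is derivable. This set is empty for $i=0$ and $S=S_0$, and it always has size at most $D+t$. It does not change when we cross an edge using the representatives that define that edge. It changes by a derivable set when we switch to another representative of the same class, by Lemma \ref{lem:derivable} (ii). So the claim follows by induction from Lemma \ref{lem:derivable} (i). Taking $i=t$ and $S=S_0$ shows that $\{x_1\}+\cdots+\{x_t\}$ is derivable.

Let $\mathcal W\subseteq V^t$ be the set of all tuples with this last property. If the $y_x$ are independent uniform signs, the number of tuples whose singletons sum to a given set $P$ is
\[
\E\Big[\prod_{x\in P}y_x\cdot\Big(\sum_{x\in V}y_x\Big)^t\Big]\ \leq\ \E\Big(\sum_{x\in V}y_x\Big)^t\ \leq\ (tN)^{t/2}\ \leq\ N^t\rho^{5r/2}.
\]
Lemma \ref{lem:derivable} (iii) now gives $|\mathcal W|\leq N^t(4K^6\rho^{1/4})^r$.

A walk is determined by its starting class and its tuple. By Cauchy--Schwarz,
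\[
\spec H^t\leq\tr H^t\leq\dim\mathcal H\cdot\sum_{(x_1,\ldots,x_t)\in\mathcal W}|v_{x_1}\cdots v_{x_t}|\leq2^r\,|\mathcal W|^{1/2}.
\]
Using \eqref{eq:constants}, we obtain
\begin{equation}\label{eq:norm}
\spec H^2\leq N\,(16K^6\rho^{1/4})^{1/5}\leq\eps N/4 .
\end{equation}

Finally, let $a\in\Sn$. Write $\sca{a,X}=\ell+\ell'$, where $\ell$ involves the coordinates $Y_x$ and $\ell'$ the auxiliary ones. The $Y_x$ have a common mass of at most $1/N$, so \eqref{eq:operator} and \eqref{eq:norm} give $L(W\ell^2)\leq\eps/4$. The quadratic form $\sum_{i\text{ auxiliary}}w_i\xi_i^2-\ell'^2$ is a sum of squares, so $L(W\ell'^2)\leq\eps/4$. Therefore
\[
a^TL(W\,XX^T)\,a\leq2L(W\ell^2)+2L(W\ell'^2)\leq\eps .\qedhere
\]
\end{proof}

\subsection{Qualitative Aspects}

\begin{remark}[Genuine moments would suffice]
The indicator function of each component agrees on the support of $\mu$ with a polynomial of degree at most $d$ in the $Z_{l,g}$. The square of this polynomial can replace the interpolation polynomial in \cite[\S4.1]{Tav18}. So the $v$-algorithm is exact on our examples when it is given the genuine moments up to degree $2d+2$. Given the fake moments $L$ instead, the vector returned by \cite[Algorithm 5]{Tav18} has length at most $\sqrt\eps$.
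\end{remark}

\begin{remark}[Constraints on the value of the tensor]
The programmes in \cite{BKS15,GM15} require $T_d(X)$ to be large. The functional $L$ also satisfies this requirement, as well as a component does. Every monomial of $T_d$ in the unknowns $\xi$ reduces to a short relation, so it equals $1$ on every component and also modulo the kernel of $L$. Hence $L\big((T_d(X)-T_d(a_1))^2\big)=0$.
\end{remark}

\begin{remark}[Scope]
Theorem \ref{thm:lower} rules out a guarantee of high concentration that relies only on feasibility of the extension, or on choosing the analytic centre. The genuine moments are feasible too, and we make no claim about other rules for selecting an extension. Nor is it a computational hardness result: the parity system can be solved by Gaussian elimination over $\F_2$.
\end{remark}

\section{Optimality of the Exponent}\label{sec:upper}

No choice of components, in any dimension, improves the exponent $2/d$ in Theorem \ref{thm:lower} (c).

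\begin{thm}\label{thm:upper}
Let $\mu$ be a probability measure on $\Sn$ with at most $m$ atoms, let $d=2k\geq2$, and put $s=\lceil km^{1/k}\rceil$. Every extension $L$ of $T_0,\ldots,T_d$ of degree $D$ satisfies
\[
\conc(L)\ \geq\ 1-\frac{3s}{D}\Big(1+\log\Big(1+\frac D{2s}\Big)\Big).
\]
In particular, $\conc(L)\geq1-\eps$ once $D\geq C_\eps\,d\,m^{2/d}$, where $C_\eps$ depends only on $\eps$.
\end{thm}
\begin{proof}
For a pseudo-expectation $L'$ of degree at least $2j$, let $M_j(L')=L'\big(X^{\otimes j}(X^{\otimes j})^T\big)$. This matrix is positive semidefinite with trace one. Let $X'$ be a second vector of unknowns, and put
\[
\Phi_j(L')=\tr M_j(L')^2=(L'\otimes L')\big(\sca{X,X'}^{2j}\big).
\]
The functional $L'\otimes L'$ is nonnegative on squares of polynomials of degree at most $j$ in each of $X$ and $X'$, because its matrix is a Kronecker product of positive semidefinite matrices. By Lagrange's identity, $\|X\|^2\|X'\|^2-\sca{X,X'}^2$ is a sum of squares of bilinear forms. Hence $\Phi_{j-1}(L')\geq\Phi_j(L')$.

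\emph{The rank of $L$.} Let $I$ be the ideal generated by the forms of degree $k$ that vanish on all atoms. Then $\dim(\R[X]/I)_k\leq m\leq\binom{s+k}k$. These forms are in the kernel of $L$, so by Lemma \ref{lem:kernel} the same holds for all of $I_{D/2}$. By Theorem \ref{thm:macaulay}, $M_{D/2}(L)$ has rank at most $R=\binom{s+D/2}{s}$. Therefore $\Phi_{D/2}(L)\geq1/R$.

\emph{One reweighting step.} Let $L'$ have degree $2j\geq2$, and let $\ell=\sca{g,X}$ with $g$ a standard Gaussian vector. Since $\E\,\ell(X)^2\ell(X')^2=\|X\|^2\|X'\|^2+2\sca{X,X'}^2$, we have
\begin{align*}
\E\,(L'\otimes L')\big(\ell(X)^2\ell(X')^2\sca{X,X'}^{2j-2}\big)&=\Phi_{j-1}(L')+2\Phi_j(L')\geq3\Phi_j(L'),\\
\E\,L'(\ell^2)^2&=1+2\Phi_1(L').
\end{align*}
By Lemma \ref{lem:kernel}, the first integrand vanishes whenever the second does. So there is an $\ell$ with $L'(\ell^2)>0$ for which the pseudo-expectation $L''=L'(\ell^2\,\cdot\,)/L'(\ell^2)$, of degree $2j-2$, satisfies
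\[
\Phi_{j-1}(L'')\geq\frac{3}{1+2\Phi_1(L')}\,\Phi_j(L').
\]

\emph{Iteration.} Write $\conc(L)=1-\delta$, and perform this step $D/2$ times, starting from $L$. Each functional $L'$ to which it is applied has the form $L(W\,\cdot\,)$ for a weight function $W$. Hence $\Phi_1(L')\leq\spec{M_1(L')}\leq1-\delta$, and each step gains a factor of at least $3/(3-2\delta)\geq e^{2\delta/3}$. At the end, $\Phi_0=1$. Thus $e^{\delta D/3}\leq R$, and the claim follows from $R\leq\big(e(1+D/(2s))\big)^s$.
\end{proof}

Theorem \ref{thm:upper} produces a matrix close to $aa^T$ for some unit vector $a$. It does not assert that $a$ is close to a component, which can fail when the decomposition is not unique.

\section{Conclusions and Open Problems}

For fixed even $d\geq4$, fake moments have to be generated up to degree $m^{2/d}$, within logarithmic factors, before a concentrated weight function is guaranteed to exist. Uniqueness of the decomposition, equal weights and constant separation together do not lower this exponent. On our examples, the required degree is almost linear in the dimension.

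Three questions remain open.
\begin{enumerate}
\item The logarithmic factors come mainly from the number of colours in Lemma \ref{lem:ambient}. Can they be removed?
\item Our components are separated by a small constant angle. Does the same exponent occur for nearly orthogonal components?
\item The construction needs moments of degree four. What is the right exponent for uniquely decomposable tensors of order three?
\end{enumerate}

\end{document}
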